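# DIMENSION-FREE ASYMPTOTICS OF REWEIGHTED ESTIMATORS OF LOCATION AND SCATTER UNDER CONTAMINATION

Claude

*Autonomous unpublished manuscript*

We construct a randomized, affine equivariant weighted sample mean and covariance in $\mathbb R^k$. We study them at every distribution within total variation distance $\varepsilon$ of one that satisfies a fourth moment bound. Suppose that $\varepsilon$ is below a small constant depending only on that bound, and that $k^2\log n=o(n)$. Then standardized linear contrasts are asymptotically normal at rate $\sqrt n$ around a population functional, uniformly over the neighborhood. Their asymptotic variance is bounded and the bias of the functional is $O(\sqrt\varepsilon)+o(1)$, with constants free of $k$. The estimators are fully efficient at the normal distribution, and with high probability they can be computed from polynomially many eigenvalue problems and semidefinite programs. For neighborhoods of the normal model, a second estimator, for which we have no algorithm, gives the same normal approximation for every $\varepsilon<1/2$, with bias $O(\varepsilon)+o(1)$.

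## 1. Introduction.

Consider a sample $X_1,\dots,X_n$ from a distribution $P$ on $\mathbb R^k$ within total variation (TV) distance $\varepsilon$ of a distribution $P_0$ with mean $\mu$ and nonsingular covariance $\Sigma$. A common way to estimate $\theta_0=(\mu,\Sigma)$ is to choose weights $w_i\ge0$ and compute

$$T_n=\frac{\sum w_iX_i}{\sum w_i},\qquad C_n=\frac{\sum w_i(X_i-T_n)(X_i-T_n)^\top}{\sum w_i}.\tag{1.1}$$

Traditionally $w_i$ depends on the Mahalanobis distance of $X_i$ from an initial robust fit. Lopuhaä (1999) expanded such estimators for fixed $k$ and elliptical $P$, and found that a fixed multiple of the initial error survives [see He and Portnoy (1992) for regression]. The goal behind this work is an equivariant estimator that resists outliers, is efficient on clean data and has a normal limit on which to base inference. We ask for the normal limit at the contaminated distribution itself, with constants that do not depend on $k$.

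The classical limit theory keeps the dimension fixed. Cuesta-Albertos, Matrán and Mayo-Iscar (2008) recover the rate $\sqrt n$ from slow initial estimators by a likelihood step. Cator and Lopuhaä (2012) treat the minimum covariance determinant at nonelliptical distributions, under uniqueness and nonsingularity conditions. Salibian-Barrera and Zamar (2004) obtain limits that are uniform over contamination neighborhoods for univariate location. Dependence on $k$ is a real obstacle: locally linear estimators have contamination sensitivity of order at least $\sqrt k$ [He and Simpson (1993)], and decreasing Mahalanobis weights can give a variance of order $\varepsilon k$ (Section 7).

Dimension-free bias is attained by depth estimators [Chen, Gao and Ren (2018)] and by polynomial-time methods [Diakonikolas et al. (2019), Kothari, Steinhardt and Steurer (2018)]. Oliveira, Rico and Thompson (2026) give a recent analysis of reweighting algorithms for the mean. These results are error bounds. Kothari, Manurangsi and Velingker (2022) and Iverson, Kamath, Mouzakis and Smith (2026) also study how far an estimate moves when the data change. To our knowledge, no normal approximation is available for estimators with dimension-free bias when $k$ grows and $\varepsilon$ stays fixed.

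We obtain such an approximation for an estimator of the form (1.1), with a number of observations that need only exceed the number of parameters by slightly more than a logarithmic factor (Theorem 5.1). There are two steps. First, the square roots of the weights are projected onto a set defined by a fourth moment constraint. If the matrix defining the constraint may move slightly, reweighting becomes a contraction whose fixed point is Lipschitz in Hellinger distance (Section 3). Second, we average this fixed point over randomly weighted subsamples of size $m$. This gives a normal approximation with error $O(\sqrt{m/n})$ (Section 4). Section 6 replaces the first step by a Lipschitz extension, and reaches every $\varepsilon<1/2$ at the normal model.

Hellinger projection is familiar from Beran (1977) and Kitamura, Otsu and Evdokimov (2013). Fourth moment constraints and our starting procedure come from Diakonikolas et al. (2019). Subsample averaging is a standard route to normality [see, e.g., Wager and Athey (2018)].

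The normal approximation is centered at an equivariant functional $\theta(P)$, which depends on $m$. Some such centering is unavoidable, since $P$ does not determine $\theta_0$. For symmetric $P$ its location part is the center of symmetry. The contamination level allowed in Theorem 5.1 is very small, and we have not tried to optimize it.

## 2. Definitions.

Let $\mathbb S$ be the space of symmetric matrices of order $k+1$. Its dimension is $d=(k+1)(k+2)/2$. Write $\bar x=(x^\top,1)^\top$ and $q_A(x)=\bar x^\top A\bar x$ for $A\in\mathbb S$. A positive semidefinite $M\in\mathbb S$ with last diagonal entry $s>0$ determines a pair $\theta=(t,V)$ through

$$M=s\begin{pmatrix}V+tt^\top&t\\ t^\top&1\end{pmatrix}.\tag{2.1}$$

In particular, $M_0=\int\bar x\bar x^\top dP_0$ determines $\theta_0$. For positive definite $M$ define the dual Euclidean norms

$$\|A\|_M^2=\operatorname{tr}(AMAM)+(\operatorname{tr}AM)^2,\qquad |E|_M=\sup\{\operatorname{tr}(AE):\|A\|_M\le1\}.$$

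We write $\langle\cdot,\cdot\rangle_M$ for the inner product of $|\cdot|_M$, and $|E|=|E|_I$. Note that $|I|\le1$ and that $|E|$ is at most the Frobenius norm $\|E\|_F$.

**LEMMA 2.1.** *We have $\operatorname{tr}(AEAE)+(\operatorname{tr}AE)^2\le3|E|_M^2\|A\|_M^2$. If $\tau=|N-M|_M\le1/4$, then $(1-2\tau)M\preceq N\preceq(1+2\tau)M$, and the ratios $\|A\|_N/\|A\|_M$ and $|E|_M/|E|_N$ lie in $[1-2\tau,1+2\tau]$.*

PROOF. By a congruence we may take $M=I$. Testing against $A=uu^\top$ gives $\|E\|_{\rm op}\le\sqrt2|E|$, which implies the first two claims. The plane vectors $(\|N^{1/2}AN^{1/2}\|_F,\operatorname{tr}AN)$ and $(\|A\|_F,\operatorname{tr}A)$ then differ by at most $\sqrt3\,\tau\|A\|_I$. This bounds the first ratio, and duality bounds the second. □

Our condition on $P_0$, for a given $\kappa\ge1$, is

(H) $\int q_A^2\,dP_0\le\kappa^2\|A\|_{M_0}^2$ for all $A\in\mathbb S$.

This condition is affine invariant. Normal distributions satisfy it with $\kappa^2=2$. Standardized elliptical distributions satisfy it with $\kappa^2=2\max\{1,\mathsf E\|X\|^4/(k(k+2))\}$. Vectors with independent coordinates of bounded kurtosis also satisfy it with $\kappa$ free of $k$.

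Let $\mathcal Z$ be the set of finitely supported $z:\mathbb R^k\to[0,\infty)$ with $\|z\|^2=\sum_xz(x)^2\le4$. We regard $z(x)^2$ as the weight of $x$, and put $S(z)=\sum_xz(x)^2\bar x\bar x^\top$. Fix

$$K=4\kappa,\qquad\eta=\frac1{24K},\qquad\delta_0=\frac{\eta^2}{100},$$

and define

$$\mathcal W(N)=\Big\{a\in\mathcal Z:\ \sum_xa(x)^2q_A(x)^2\le K^2\|A\|_N^2\ \text{ for all }A\in\mathbb S\Big\}.$$

This set is convex, and decreasing $a$ preserves membership. One *reweighting step* from $M$ minimizes

$$\|z-a\|^2+\eta^2|N-M|_M^2\quad\text{subject to}\quad|N-M|_M\le\tfrac14,\ \ a\in\mathcal W(N).\tag{2.2}$$

Replacing $a$ by $\min(a,z)$ shows that a minimizer exists and that every minimizer has $a\le z$. Denote the minimum by $r(z,M)^2$ and set $R(z,M)=S(a)$.

If a positive definite $M$ satisfies $r(z,M)\le\delta_0$ and $R(z,M)=M$, put $F(z)=M$. Otherwise put $F(z)=S(z)$. Section 3 shows that this is unambiguous. The map $F$ is affine equivariant. It is semialgebraic, hence measurable, in the support points and their weights.

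Now fix $m\le n$. Let $V_1,\dots,V_m$ be independent and uniform on $[0,\sqrt3]$, independent of the data, and define $Z\in\mathcal Z$ by

$$Z(x)^2=\frac1m\sum_{i=1}^mV_i^2\,1\{X_i=x\}.\tag{2.3}$$

Form $Z_1,\dots,Z_\nu$ in the same way, where $\nu=\lceil n^2/m^2\rceil$, each from a fresh uniformly chosen subset of $m$ observations and fresh multipliers $V_i$. Our estimator $\theta_n=(T_n,C_n)$ is the pair determined by

$$M_n=\frac1\nu\sum_{j=1}^\nu F(Z_j).\tag{2.4}$$

Since $M_n=\sum_iw_i\bar X_i\bar X_i^\top$ with $w_i\ge0$, it has the form (1.1). It is affine equivariant for each outcome of the randomization.

A *contrast* is a linear function $\ell(t,V)=u^\top t+\operatorname{tr}(BV)$, with $B$ symmetric, standardized so that

$$u^\top\Sigma u+\operatorname{tr}(B\Sigma B\Sigma)+(\operatorname{tr}B\Sigma)^2\le1.$$

## 3. Stability of the reweighting step.

Suppose that $(a,N)$ and $(a',N')$ are feasible in (2.2). The Cauchy–Schwarz inequality, applied to $\sum(a-a')(a+a')q_A$, and Lemma 2.1 give

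$$|S(a)-S(a')|_M\le3K\|a-a'\|.\tag{3.1}$$

**LEMMA 3.1.** *Suppose that $r(z,M)\le\delta_0$, $r(z',M')\le\delta_0$ and $|M'-M|_M\le1/10$. Then the minimizing weights are unique, and*

$$|R(z,M)-R(z',M')|_M\le3K\|z-z'\|+\tfrac14|M-M'|_M.$$

PROOF. We first show that the feasible set is nearly convex. For feasible $(a,N)$ and $(a',N')$, put $E=N'-N$, $N_t=N+tE$ and $a_t=a+t(a'-a)$. Since $\|A\|_N^2$ is quadratic in $N$, Lemma 2.1 gives

$$\begin{aligned}\sum a_t^2q_A^2&\le K^2\big[(1-t)\|A\|_N^2+t\|A\|_{N'}^2\big]\\&=K^2\big[\|A\|_{N_t}^2+t(1-t)\{\operatorname{tr}(AEAE)+(\operatorname{tr}AE)^2\}\big]\\&\le K^2(1+12t|E|_M^2)\|A\|_{N_t}^2.\end{aligned}$$

Hence

$$(1-6t|E|_M^2)\,a_t\in\mathcal W(N_t),\qquad0\le t\le\tfrac12.\tag{3.2}$$

If $(a,N)$ is a minimizer, the derivative of (2.2) along this curve is nonnegative at $t=0$. As $\|z-a\|\le\delta_0$ and $\|a\|\le2$, we obtain

$$\langle a-z,a'-a\rangle+\eta^2\langle N-M,E\rangle_M\ge-12\delta_0|E|_M^2.\tag{3.3}$$

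Now let $(a',N')$ be a minimizer for $(z',M')$, and write $\tau=|M'-M|_M$. Both $|N-M|_M$ and $|N'-M'|_{M'}$ are at most $\delta_0/\eta\le1/100$. Each minimizer is therefore feasible for the other problem, and (3.3) also holds with the roles reversed.

In the reversed inequality, $|E|_{M'}^2\le2|E|_M^2$. By Lemma 2.1 the forms $\langle\cdot,\cdot\rangle_{M'}$ and $\langle\cdot,\cdot\rangle_M$ differ by at most $12\tau$ in norm. Replacing the former by the latter thus costs at most $12\tau\eta^2|N'-M'|_M|E|_M\le\eta^2\tau|E|_M$. Adding the two inequalities yields

$$\|a-a'\|^2+(\eta^2-36\delta_0)|E|_M^2\le\|z-z'\|\,\|a-a'\|+2\eta^2\tau|E|_M.$$

Because $36\delta_0\le\eta^2/2$, it follows that $\|a-a'\|^2\le\|z-z'\|^2+4\eta^2\tau^2$. This gives uniqueness. The stated bound follows from (3.1), since $6K\eta=1/4$. □

Put $\delta=\delta_0/2$ and

$$D(z,M)=\inf_{g\in\mathcal W(M)}\{\|z-g\|+|S(g)-M|_M\}.\tag{3.4}$$

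This function is 1-Lipschitz in $z$. Taking $g=0$ shows that it is at most 3.

**LEMMA 3.2.** *The map $F$ is well defined. If $D(z,M)\le\delta$ and $D(z',M)\le\delta$, then*

$$|F(z)-M|_M\le12K\,D(z,M),\qquad|F(z)-F(z')|_M\le8K\|z-z'\|.$$

*Moreover, $R(z,\cdot)$ is a contraction with factor $1/2$ of the ball $\{M':|M'-M|_M\le12K\delta\}$.*

PROOF. Let $M_1,M_2$ be fixed points with $r(z,M_i)\le\delta_0$ and weights $a_1,a_2$. Then $g=\min(a_1,a_2)$ satisfies both constraints, and $\|a_i-g\|\le\delta_0$. By (3.1), $|S(g)-M_i|_{M_i}\le3K\delta_0\le1/100$. Lemma 2.1 gives $|M_2-M_1|_{M_1}\le1/10$, and Lemma 3.1 then forces $M_1=M_2$.

For $M'$ in the stated ball, the pairs $(g,M)$ with $g\in\mathcal W(M)$ are feasible. Hence $r(z,M')\le\delta+2\eta\cdot12K\delta=\delta_0$, and likewise for $z'$. By Lemmas 3.1 and 2.1, throughout the ball

$$|R(z,M')-R(z',M'')|_M\le4K\|z-z'\|+\tfrac12|M'-M''|_M.$$

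The minimizer at $M$ satisfies $\|a-g\|\le2\|z-g\|$ for every $g\in\mathcal W(M)$. Thus (3.1) gives $|R(z,M)-M|_M\le6KD(z,M)$. The ball is therefore mapped into itself, and the contraction principle gives the remaining claims. □

**LEMMA 3.3.** *There is $\delta'\in(0,\delta)$, depending only on $K$, with the following property. Suppose that $z$ has at most $m$ support points and that $D(z,M_0)\le\delta'$ for an unknown $M_0$. Then $F(z)$ can be computed to accuracy $\xi$ in $|\cdot|_{M_0}$ by real arithmetic operations, eigenvalue problems and semidefinite programs, whose number and size are polynomial in $k$, $m$ and $\log(1/\xi)$.*

PROOF. Constants $c$ depend only on $K$. Take a near minimizer in (3.4) and replace it by its minimum with $z$. This gives $g\in\mathcal W(M_0)$ with $g\le z$, for which $\|z-g\|$, $|S(g)-M_0|_{M_0}$ and $e=\sum(z^2-g^2)$ are at most $c\delta'$.

We find a starting value by filtering, beginning with $a=z$. Compute the top eigenvalue

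$$\lambda^2=\max\Big\{\sum a^2q_A^2:\|A\|_{S(a)}=1\Big\}.$$

Stop if $\lambda\le8K$. Otherwise take a maximizing $A$ and multiply $a^2$ by $1-q_A^2/\max q_A^2$, where the maximum is over the support of $a$. Each step removes a support point.

Put $b=ag/z$ on the support of $z$. We claim that each step removes less mass from $b^2$ than from $a^2-b^2$. As long as this has held, $\sum(g^2-b^2)\le e$ and $\sum(a^2-b^2)\le e$. Therefore

$$|S(b)-M_0|_{M_0}\le c\sqrt{\delta'},\qquad|S(a)-S(b)|_{S(a)}\le\lambda\sqrt e,\tag{3.5}$$

and $S(a)\succeq S(b)\succ0$. Since $\operatorname{tr}(AMAM)$ is monotone in $M\succeq0$, the maximizing $A$ satisfies $\|A\|_{S(b)}\le1+\lambda\sqrt e$. For $\lambda>8K$ and small $\delta'$,

$$\Big(\sum b^2q_A^2\Big)^{1/2}\le K\|A\|_{M_0}\le2K(1+\lambda\sqrt e)\le\lambda/2.$$

This proves the claim by induction. At termination, (3.5) gives $|S(a)-M_0|_{M_0}\le c\sqrt{\delta'}$.

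By Lemma 3.2, reweighting from $S(a)$ converges geometrically to $F(z)$, and all iterates $M$ stay within $c\sqrt{\delta'}$ of $M_0$. It remains to solve (2.2). Let $f(N)$ be the distance from $z$ to $\mathcal W(N)$, which is the value of a semidefinite program. Rescaling the weights and using Lemma 2.1 shows that $f$ is Lipschitz, and that $f\le c(\tau+\sqrt{\delta'})$ on the ball $|N-M|_M\le\tau$. On that ball, (3.2) gives

$$f(N_{1/2})^2\le\tfrac12\{f(N)^2+f(N')^2\}+c(\tau+\sqrt{\delta'})|N-N'|_M^2.$$

Choose $\tau$ small and then $\delta'$ smaller. The function $f(N)^2+\eta^2|N-M|_M^2$ is then convex on the ball. The ball contains the minimizer in its interior, because $r(z,M)\le c\sqrt{\delta'}$. The ellipsoid method minimizes this function with polynomially many evaluations [Grötschel, Lovász and Schrijver (1988)]. By (3.3), the excess objective at a feasible $(a',N')$ is at least $\|a'-a\|^2$, so approximate minimizers give accurate weights. Contraction prevents the errors from accumulating. □

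## 4. Linear expansion of the averaged estimators.

By equivariance we assume from now on that $\theta_0=(0,I)$, so that $M_0=I$. In this section $F$ may be any measurable, affine equivariant map from $\mathcal Z$ to positive semidefinite matrices. We require a measurable $D:\mathcal Z\to[0,\infty)$ and constants $L\ge2$ and $0<\delta'<\delta$ such that:

(K1) $D$ is $L$-Lipschitz, and for $z,z'$ in $\{D\le\delta\}$,
$$|F(z)-I|\le LD(z),\qquad|F(z)-F(z')|\le L\|z-z'\|,\qquad L^{-1}I\preceq F(z)\preceq LI.$$

(K2) $\Pr\{D(Z)>\delta'\}\le n^{-3}$.

Since $F(Z)$ need not be integrable, we discard its atypical values to define the population functional. Let $\mathcal T$ be the set of $M$ with $\Pr\{L^{-2}M\preceq F(Z)\preceq L^2M\}>1/2$. Let $\theta(P)=(T(P),C(P))$ be the pair determined by

$$M(P)=\mathsf E[F(Z)\mid F(Z)\in\mathcal T].$$

This functional is affine equivariant and does not involve $P_0$ or $n$, except through the choice of $L$ and $m$.

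The next lemma explains the random multipliers in (2.3). Bounded differences alone would give a variance of order 1.

**LEMMA 4.1.** *If $\varphi:\mathcal Z\to\mathbb R$ is measurable and 1-Lipschitz, then $\operatorname{Var}\varphi(Z)\le3/m$ for every $P$ and $k$.*

PROOF. Write $f=\varphi(Z)$, and let $f_i$ be its value when $V_i$ is set to zero. Then $f_i$ does not depend on $(X_i,V_i)$. The inequality of Efron and Stein (1981) gives $\operatorname{Var}f\le\sum_i\mathsf E(f-f_i)^2$. By Cauchy–Schwarz,

$$\mathsf E(f-f_i)^2\le\sqrt3\,\mathsf E\int_0^{\sqrt3}(\partial f/\partial v_i)^2dv_i=3\,\mathsf E(\partial f/\partial v_i)^2.$$

For fixed observations, the map from $(v_1,\dots,v_m)$ to $Z$ is $m^{-1/2}$-Lipschitz, also in the presence of ties. Thus $\sum_i(\partial f/\partial v_i)^2\le1/m$ almost everywhere. □

**THEOREM 4.1.** *Suppose that (K1) and (K2) hold and that $d\le m\le n$. Then $\theta(P)$ is well defined. There are an event $\Omega$ of probability at least $1-1/n$ and a constant $c=c(L,\delta,\delta')$ such that the following hold for every contrast $\ell$.*

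(i) $|\ell(\theta(P)-\theta_0)|\le c\{\mathsf ED(Z)+1/n\}$.

(ii) *There is a function $\psi$ with $\int\psi\,dP=0$, $\sigma^2=\int\psi^2dP\le c$ and $|\psi|\le c\sqrt m$, such that*

$$\ell(\theta_n-\theta(P))=\frac1n\sum_{i=1}^n\psi(X_i)+R_n,\qquad\mathsf E|R_n|1_\Omega\le\frac{c\sqrt m}n.\tag{4.1}$$

(iii) *If $\zeta$ is standard normal, and $f$ is 1-Lipschitz with $|f|\le1$, then*

$$\big|\mathsf Ef\big(\sqrt n\,\ell(\theta_n-\theta(P))\big)-\mathsf Ef(\sigma\zeta)\big|\le c\sqrt{m/n}.$$

PROOF. Let $\chi$ equal 1 on $[0,\delta']$, equal 0 on $[\delta,\infty)$ and be linear in between. The map $G(z)=\chi(D(z))(F(z)-I)$ is bounded by $c$ and $c$-Lipschitz on all of $\mathcal Z$. Let $\Omega$ be the event that $D(Z_j)\le\delta'$ for every $j$. Since $\nu\le n^2$, it has the stated probability. On $\Omega$ we have $M_n=I+\nu^{-1}\sum G(Z_j)$.

By (K1) and (K2), $\mathcal T$ contains every $F(z)$ with $D(z)\le\delta$, and its elements lie between $L^{-3}I$ and $L^3I$. Hence $M(P)$ exists, obeys the same bounds, and satisfies

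$$|M(P)-I-\mathsf EG(Z)|\le c\sqrt k\,n^{-3}\le c/n.\tag{4.2}$$

Fix $A$ with $\|A\|_I\le1$ and let $g=\operatorname{tr}(AG)$. By Lemma 4.1, $\operatorname{Var}g(Z)\le c/m$. Given the data, the expectation of $\nu^{-1}\sum g(Z_j)$ is the $U$-statistic $U$ with kernel $h=\mathsf E[g(Z)\mid X_1,\dots,X_m]$. The mean squared difference between this average and $U$ is at most $c/(m\nu)\le cm/n^2$.

Let $\sigma_j^2$ be the variance of the $j$th canonical component of $h$. The Hoeffding decomposition gives

$$\operatorname{Var}h=\sum_{j=1}^m\binom mj\sigma_j^2,\qquad\operatorname{Var}U=\sum_{j=1}^m\binom mj^2\binom nj^{-1}\sigma_j^2.$$

As $\binom mj/\binom nj\le(m/n)^j$, the terms of $U$ of order $j\ge2$ have total variance at most $(m/n)^2\operatorname{Var}h\le cm/n^2$. The linear term is $n^{-1}\sum\psi_A(X_i)$, where

$$\psi_A(x)=m\{\mathsf E[h\mid X_1=x]-\mathsf Eh\}.$$

We have $\int\psi_A^2dP=m^2\sigma_1^2\le m\operatorname{Var}h\le c$. Changing one pair $(X_i,V_i)$ moves $Z$ by at most $\sqrt{6/m}$, so $|\psi_A|\le c\sqrt m$. With (4.2), we conclude that

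$$\mathsf E\Big[\operatorname{tr}A(M_n-M(P))-\frac1n\sum\psi_A(X_i)\Big]^21_\Omega\le\frac{cm}{n^2}.\tag{4.3}$$

We next pass from matrices to pairs. Let $M$ and $M'$ have parameters $(s,t,V)$ and $(s',t',V')$ in (2.1). Define $A$ by

$$q_A(x)=u^\top(x-t)+(x-t)^\top B(x-t)-\operatorname{tr}(BV).$$

Then $\operatorname{tr}AM=0$, and

$$\ell(t'-t,V'-V)=\frac{\operatorname{tr}A(M'-M)}{s'}-(t'-t)^\top B(t'-t).\tag{4.4}$$

For $M=I$ and for $M=M(P)$, the quantities $1/s$, $\|t\|$ and $|\operatorname{tr}BV|$ are bounded by $c$. Hence $\|A\|_I\le c$.

Take $(M,M')=(I,M(P))$. Applying (4.4) first with $B=0$ and then in general gives $|\ell(\theta(P)-\theta_0)|\le c|M(P)-I|$. Now (4.2) and (K1) prove (i).

Take $(M,M')=(M(P),M_n)$. On $\Omega$ we have $s'\ge1/L$. By (4.3), both $s'-s$ and $\operatorname{tr}A(M'-M)$ have second moment at most $c/n$ on $\Omega$. Applying (4.4) with $B=0$ to each coordinate gives $\mathsf E\|t'-t\|^21_\Omega\le ck/n$. Since $k\le\sqrt{2m}$, this proves (ii) with $\psi=\psi_A/s$.

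Finally, for $\sigma>0$ the $L^1$-Wasserstein distance between $n^{-1/2}\sum\psi(X_i)$ and $\sigma\zeta$ is at most $\int|\psi|^3dP/(\sigma^2\sqrt n)$ [Goldstein (2010)]. This is at most $c\sqrt{m/n}$, and the distance is zero if $\sigma=0$. Thus (ii) implies (iii). □

The variance can be estimated without knowing $\psi$. Take $J$ disjoint groups of $n_1=\lfloor n/J\rfloor$ observations, and compute the contrast in each with the same $m$. Let $\hat\sigma^2$ be $n_1$ times the sample variance of these $J$ values.

**COROLLARY 4.1.** *Let $k,m,P,\ell$ vary with $n$ under the conditions of Theorem 4.1, with $L,\delta,\delta'$ fixed. If $J\to\infty$ and $J^3m/n\to0$, then $\hat\sigma^2-\sigma^2\to0$ in probability. If also $\liminf\sigma>0$, then $\sqrt n\,\ell(\theta_n-\theta(P))/\hat\sigma$ converges in distribution to $N(0,1)$.*

PROOF. Apply (4.1) to each group and multiply by $\sqrt{n_1}$. Outside an event of probability at most $J/n_1$, the absolute remainders have total expectation at most $cJ\sqrt{m/n_1}\to0$. The linear terms are independent and centered, with variance $\sigma^2$ and fourth moment at most $3\sigma^4+cm/n_1\le c$. Chebyshev's inequality gives the first claim. The second follows from (iii). □

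REMARK 4.1. By equivariance, $T(P)$ is the center of any centrally symmetric $P$, and $C(P)$ is proportional to the scatter matrix of any elliptical $P$. If $P'$ is a translate of $P$, then $T(P')-T(P)$ is the translation vector, even under asymmetric contamination. In these cases the centering introduces no bias for the center, the shape or the shift.

## 5. Reweighting under a fourth moment condition.

We return to the map $F$ of Section 2. Lemmas 3.2 and 2.1 give (K1) with $D(z)=D(z,I)$ and $L=12K$. We take $\delta'$ from Lemma 3.3 and write $\gamma=d(\log m)/m$.

**LEMMA 5.1.** *Suppose that $P_0$ satisfies (H) and that $\mathrm{TV}(P,P_0)\le\varepsilon$. There are $\varepsilon_0>0$ and $c$, depending only on $\kappa$, such that for $\varepsilon\le\varepsilon_0$ and $m\ge cd\log d$,*

$$\mathsf ED(Z)\le c(\sqrt\varepsilon+\sqrt\gamma),\qquad\Pr\{D(Z)>\delta'\}\le3e^{-m/c}.$$

PROOF. First let $P=P_0$. In orthonormal coordinates for $\|\cdot\|_I$, write $q_A(x)=A\cdot y(x)$ with $y(x)\in\mathbb R^d$. Condition (H) says that $\mathsf Eyy^\top\preceq\kappa^2I$. For $Q>0$ put $g=Z\,1\{\|y\|\le Q\}$.

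We use the matrix Chernoff bound [Tropp (2012)]. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $b$, whose expectation has norm at most $\lambda$. Its norm exceeds $9\lambda$ with probability at most $d(e/9)^{9\lambda/b}$. With $b=3Q^2/m$ and $\lambda=\kappa^2$, this gives

$$\Pr\Big\{\sum g^2q_A^2>9\kappa^2\|A\|_I^2\text{ for some }A\Big\}\le d\exp(-3\kappa^2m/Q^2).\tag{5.1}$$

Take $Q^2=\kappa^2m/\log m$. Then $g\in\mathcal W(I)$ except with probability $m^{-2}$. By Markov's inequality and (H),

$$\mathsf E\|Z-g\|^2\le\gamma,\qquad|\mathsf ES(g)-I|\le\kappa\sqrt\gamma,\qquad\mathsf E|S(g)-\mathsf ES(g)|^2\le3\kappa^2d/m.$$

Since $D\le3$, it follows that $\mathsf ED(Z)\le c\sqrt\gamma$.

The set of sequences $(X_i,V_i)_{i\le m}$ with $D(Z)\le2c\sqrt\gamma$ thus has probability at least $1/2$. By concentration of product measures, its Hamming neighborhood of radius $\tau m$ has probability at least $1-2e^{-\tau^2m/2}$ [McDiarmid (1998)]. Changing $j$ pairs changes $Z$, and hence $D(Z)$, by at most $\sqrt{6j/m}$.

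For general $P$, couple each observation with one from $P_0$ so that they differ with probability at most $\varepsilon$. This increases the bound on $\mathsf ED(Z)$ by at most $\sqrt{6\varepsilon}$. More than $(\varepsilon+\tau)m$ observations differ with probability at most $e^{-2\tau^2m}$. Therefore

$$\Pr\big\{D(Z)>2c\sqrt\gamma+\sqrt{6(\varepsilon+2\tau)}\big\}\le3e^{-\tau^2m/2}.$$

It remains to take $\tau$, $\varepsilon_0$ and $\gamma$ sufficiently small. □

We can now state the main result.

**THEOREM 5.1.** *For each $\kappa\ge1$ there are $\varepsilon_0>0$ and $c$, independent of $k$, with the following property. Suppose that $P_0$ satisfies (H), that $\mathrm{TV}(P,P_0)\le\varepsilon\le\varepsilon_0$, and that*

$$c(d\log d+\log n)\le m\le n.$$

*Then the weighted mean and covariance of Section 2 satisfy the following.*

(i) *For every contrast, $|\ell(\theta(P)-\theta_0)|\le c\big(\sqrt\varepsilon+\sqrt{d(\log m)/m}\big)$.*

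(ii) *Every contrast has the expansion and normal approximation in Theorem 4.1(ii) and (iii), with $\sigma^2\le c$ and error at most $c\sqrt{m/n}$.*

(iii) *With probability at least $1-1/n$, $M_n$ can be computed to accuracy $\xi$ at a cost polynomial in $n$ and $\log(1/\xi)$, in the sense of Lemma 3.3.*

(iv) *Suppose also that $P=P_0$, that $P_0\{1+(X-\mu)^\top\Sigma^{-1}(X-\mu)>Q\}\le n^{-2}$, and that $m\ge2Q^2\log n$. Then (4.1) holds on an event of probability at least $1-3/n$, with $\theta_0$ in place of $\theta(P)$ and with the influence function of the ordinary sample mean and covariance,*

$$\psi(x)=u^\top(x-\mu)+(x-\mu)^\top B(x-\mu)-\operatorname{tr}(B\Sigma).$$

PROOF. Lemma 5.1 gives (K2), so Theorem 4.1 proves (i) and (ii). On $\Omega$, Lemma 3.3 applies to all $\nu\le n^2$ subsamples, which proves (iii).

For (iv), note that $\|y(x)\|\le1+\|x\|^2$. With probability at least $1-1/n$, all observations therefore have $\|y\|\le Q$. Combine this with $\Omega$ and with (5.1) for each subsample. With probability at least $1-3/n$, every $Z_j$ satisfies

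$$D(Z_j)\le\delta',\qquad\sum Z_j^2q_A^2\le9\kappa^2\|A\|_I^2\quad\text{for all }A.$$

By (3.1), $|S(Z_j)-I|\le3K\delta'\le1/8$. Since $K=4\kappa$, Lemma 2.1 gives $Z_j\in\mathcal W(S(Z_j))$. No weight is then reduced, and $F(Z_j)=S(Z_j)$.

Given the data, $\nu^{-1}\sum S(Z_j)$ has expectation $n^{-1}\sum\bar X_i\bar X_i^\top$. For $\|A\|_I\le1$ we have $\operatorname{Var}\operatorname{tr}(AS(Z))\le3\kappa^2/m$. Thus (4.3) holds on this event, with $I$ in place of $M(P)$ and $\psi_A=q_A-\operatorname{tr}A$. Apply (4.4) as before. □

Suppose that $k^2\log n=o(n)$. We can then choose $m$ with $(k+\log n)^2\log n=o(m)$ and $m=o(n)$. The error of the normal approximation tends to zero uniformly over the neighborhood, and the bias is at most $c\sqrt\varepsilon+o(1)$. At a normal distribution, (iv) applies with $Q$ a multiple of $k+\log n$. The same estimator is therefore fully efficient there.

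REMARK 5.1. The order $\sqrt\varepsilon$ cannot be improved under (H) when $\kappa^2\ge3$. Start from $N(0,I)$ and, with probability $\varepsilon$, replace the first coordinate by $\pm\varepsilon^{-1/4}$ with a random sign. Both distributions satisfy (H), and their first variances differ by $\sqrt\varepsilon-\varepsilon$.

## 6. Contamination up to one half at the normal model.

We now construct a different map $F$. The resulting estimator need not have the form (1.1).

The tool is an equivariant form of Kirszbraun's extension theorem. Extension into nonpositively curved spaces is due to Lang and Schroeder (1997). For Hilbert targets, explicit and equivariant extensions are given by Bauschke and Wang (2010) and Cavagnari, Savaré and Sodini (2023). Our variational proof is in their spirit.

Let $(Y,\varrho)$ be a complete CAT(0) space. A finitely supported probability $\pi$ on $Y$ has a barycenter $y_\pi$. With $v(\pi)=\int\varrho^2(y_\pi,y)\,d\pi$, the variance inequality [Sturm (2003)] states that

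$$\int\varrho^2(w,y)\,d\pi\ge v(\pi)+\varrho^2(w,y_\pi)\quad\text{for all }w\in Y.\tag{6.1}$$

**LEMMA 6.1.** *Let $\mathcal H$ be a Hilbert space. Let $\mathcal A\subset\mathcal H\times Y\times[0,\infty)$ be a nonempty set of triples $(a,y,s)$, any two of which satisfy*

$$\varrho^2(y,y')\le\|a-a'\|^2+s^2+s'^2.$$

*Then there is a 1-Lipschitz map $\Lambda:\mathcal H\to Y$ with $\varrho(\Lambda(a),y)\le s$ on $\mathcal A$. It commutes with every pair of isometries of $\mathcal H$ and $Y$ that preserves $\mathcal A$.*

PROOF. For a finitely supported probability $\pi$ on $\mathcal A$, let $a_\pi=\int a\,d\pi$ and

$$H_z(\pi)=v(\pi)-\int(\|a-z\|^2+s^2)\,d\pi-\|a_\pi-z\|^2.$$

Integrating (6.1) over $w$ gives $2v(\pi)\le\iint\varrho^2\,d\pi\,d\pi$. By the hypothesis, $v(\pi)\le\int(\|a-a_\pi\|^2+s^2)\,d\pi$. Hence $H^*(z)=\sup_\pi H_z(\pi)\le0$. Also by (6.1),

$$H_z((1-t)\pi+t\pi')\ge(1-t)H_z(\pi)+tH_z(\pi')+t(1-t)\{\varrho^2(y_\pi,y_{\pi'})+\|a_\pi-a_{\pi'}\|^2\}.$$

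Taking $t=1/2$ shows that $(y_\pi,a_\pi)$ has the same limit $(\Lambda(z),\alpha(z))$ along all maximizing sequences. Passing to this limit and letting $t\downarrow0$ gives

$$H^*(z)-H_z(\pi')\ge\varrho^2(\Lambda(z),y_{\pi'})+\|\alpha(z)-a_{\pi'}\|^2.\tag{6.2}$$

With $z=a$ and $\pi'$ the point mass at $(a,y,s)$, this yields $\varrho(\Lambda(a),y)\le s$.

Next, $H_z(\pi)=H_0(\pi)+4\langle z,a_\pi\rangle-2\|z\|^2$. In (6.2), let $\pi'$ follow a maximizing sequence for $z'$. Add the inequality with $z$ and $z'$ interchanged. With $\beta=\alpha(z)-\alpha(z')$, we obtain

$$\varrho^2(\Lambda(z),\Lambda(z'))\le2\langle z-z',\beta\rangle-\|\beta\|^2\le\|z-z'\|^2.$$

The construction involves no choices, so it commutes with the isometries. □

**THEOREM 6.1.** *Fix $\varepsilon_1<1/2$. There are a constant $c=c(\varepsilon_1)$ and, in each dimension, an affine equivariant map $F$ with the following property. Suppose that $P_0$ is normal, that $\mathrm{TV}(P,P_0)\le\varepsilon\le\varepsilon_1$, and that $c(d+\log n)\le m\le n$. Then the estimator (2.4) satisfies Theorem 4.1(ii) and (iii) with this $c$. Moreover, for every contrast,*

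$$|\ell(\theta(P)-\theta_0)|\le c\big(\varepsilon+\sqrt{d/m}\big).$$

PROOF. Let $\Phi_\theta$ be the normal distribution with parameter $\theta$, and let $M_\theta=\int\bar x\bar x^\top d\Phi_\theta$. Put $\rho(M,M')=\|\log(M^{-1/2}M'M^{-1/2})\|_F$. Fix $\varepsilon_1<\delta'<\delta<1/2$. We claim that for some $b=b(\delta)$,

$$\mathrm{TV}(\Phi_\theta,\Phi_{\theta'})\le\delta+\tfrac12\quad\Longrightarrow\quad\rho(M_\theta,M_{\theta'})\le\tfrac b2\,\mathrm{TV}(\Phi_\theta,\Phi_{\theta'}).\tag{6.3}$$

We may take $\theta=(0,I)$ and $\theta'=(t,V)$ with $V=\operatorname{diag}(\lambda_j)$. The Hellinger affinity is at least $1-\mathrm{TV}$, so

$$\prod_j\Big(\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\Big)^{1/2}\exp\Big\{-\frac{t_j^2}{4(1+\lambda_j)}\Big\}\ge\tfrac12-\delta.$$

This bounds every $|\log\lambda_j|$, and then bounds $\Delta=\|t\|+\|V-I\|_F$, independently of $k$. Consequently $\rho(I,M_{\theta'})\le c\Delta$. Also $\min(1,\Delta)$ is at most an absolute constant times the total variation distance [Arbas, Ashtiani and Liaw (2023)]. This proves (6.3).

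Following the minimum distance idea of Yatracos (1985), define

$$D_\theta(z)=\sup_{A\in\mathbb S}\Big|\sum_{x:\,q_A(x)>0}z(x)^2-\Phi_\theta(q_A>0)\Big|.$$

This is 4-Lipschitz on $\mathcal Z$. Normal log-likelihood ratios are quadratic, so

$$\mathrm{TV}(\Phi_\theta,\Phi_{\theta'})\le D_\theta(z)+D_{\theta'}(z')+4\|z-z'\|.\tag{6.4}$$

Let $Y$ be the Euclidean cone over the positive definite matrices with metric $\rho/b$. Its points are $(M,h)$ with $h\ge0$, those with $h=0$ being identified. Its metric is

$$\varrho^2((M,h),(M',h'))=(h-h')^2+4hh'\sin^2\big(\tfrac12\min\{\rho(M,M')/b,\pi\}\big).$$

The base is complete and CAT(0), hence CAT(1). The cone is therefore complete and CAT(0) [Bridson and Haefliger (1999), Chapters I.5, II.3 and II.10].

Put $L_1=8/(\frac12-\delta)$ and $\mathcal H=\ell^2(\mathbb R^k)$. Consider all triples $(L_1z,(M_\theta,1),D_\theta(z))$ with $D_\theta(z)\le\delta$. For two such triples with $4\|z-z'\|>\frac12-\delta$, we have $\varrho\le2\le L_1\|z-z'\|$. Otherwise (6.3) and (6.4) give

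$$\varrho\le\tfrac12\{D_\theta(z)+D_{\theta'}(z')+4\|z-z'\|\}.$$

In both cases the hypothesis of Lemma 6.1 holds. Let $F(z)$ be the matrix component of $\Lambda(L_1z)$, or $S(z)$ if that point is the apex. Affine maps act isometrically on both spaces and preserve the triples, so $F$ is equivariant.

The map $F$ is also universally measurable in the support points and weights, which suffices for Section 4. Indeed, $D_\theta(z)$ is Borel, since rational $A$ suffice. For open $O\subset Y$, the supremum of $H_z(\pi)$ over $y_\pi\in O$ is thus upper semianalytic. The point $\Lambda(z)$ lies in a closed set exactly when this supremum equals $H^*(z)$ for every $1/j$-neighborhood $O$ of that set.

Take $D=D_{\theta_0}$. If $D(z)\le\delta$, then $\Lambda(L_1z)$ is within $D(z)<1/2$ of $(I,1)$. Any two points of that open ball of radius $1/2$ have $h,h'>1/2$ and $\varrho<1$, so they satisfy $\rho\le\pi b\varrho$. On a $\rho$-ball of bounded radius about $I$, eigenvalues are bounded above and below, and $|M-M'|\le\|M-M'\|_F\le c\rho(M,M')$. This proves (K1).

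The sets $\{q_A>0\}$ have VC dimension at most $d$. Symmetrization, contraction and the standard VC bound give $\mathsf ED(Z)\le\varepsilon+c\sqrt{d/m}$. Changing one pair $(X_i,V_i)$ changes $D(Z)$ by at most $3/m$. The bounded differences inequality then gives $\Pr\{D(Z)>\delta'\}\le e^{-m/c}$ for $m\ge cd$. Thus (K2) holds, and Theorem 4.1 applies. □

## 7. Comparison with Mahalanobis weights.

Consider the fixed point of ordinary reweighting with known scatter $I$, which solves $\sum w(\|X_i-t\|^2)(X_i-t)=0$. Let $w$ be nonincreasing with a bounded continuous derivative, and let $w(0)>0=w(\infty)$. Let $P_r$ put mass $1-\varepsilon$ on $N(0,I)$ and mass $\varepsilon/2$ on each of $\pm re_1$. The sandwich formula for the asymptotic variance of the first coordinate is

$$v(r)=\frac{(1-\varepsilon)\beta+\varepsilon r^2w(r^2)^2}{[(1-\varepsilon)\alpha+\varepsilon\{w(r^2)+2r^2w'(r^2)\}]^2},$$

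where $\alpha=\mathsf E[w(W)W]/k$, $\beta=\mathsf E[w(W)^2W]/k$ and $W\sim\chi_k^2$.

**PROPOSITION 7.1.** *For every such $w$ and $0<\varepsilon\le1/2$, we have $\sup_rv(r)\ge\varepsilon k/16$.*

PROOF. The bracket in the denominator is positive at $r=0$. If it ever vanishes, the supremum is infinite. Otherwise choose $r$ with $w(r^2)=\alpha/2$. The bracket then lies in $(0,\alpha]$, so

$$v(r)\ge(1-\varepsilon)\beta/\alpha^2+\varepsilon r^2/4.$$

This suffices if $r^2\ge k/2$. If $r^2<k/2$, then $w\le\alpha/2$ on $[k/2,\infty)$. Since $\Pr(W\le k/2)\le8/k$, Cauchy–Schwarz gives

$$k\alpha/2\le\mathsf E[w(W)W;\,W\le k/2]\le2\sqrt{k\beta}.$$

Hence $\beta/\alpha^2\ge k/16$. □

At these same distributions our location functionals are exactly zero. The asymptotic variance of every contrast is bounded independently of $k$ and $r$, by Theorem 5.1 for small $\varepsilon$ and by Theorem 6.1 for every fixed $\varepsilon<1/2$.

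## REFERENCES

ARBAS, J., ASHTIANI, H. and LIAW, C. (2023). Polynomial time and private learning of unbounded Gaussian mixture models. In *Proc. 40th International Conference on Machine Learning*.

BAUSCHKE, H. H. and WANG, X. (2010). Firmly nonexpansive and Kirszbraun–Valentine extensions: a constructive approach via monotone operator theory. *Contemp. Math.* **513** 55–64.

BERAN, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.* **5** 445–463.

BRIDSON, M. R. and HAEFLIGER, A. (1999). *Metric Spaces of Non-Positive Curvature*. Springer, Berlin.

CATOR, E. A. and LOPUHAÄ, H. P. (2012). Central limit theorem and influence function for the MCD estimators at general multivariate distributions. *Bernoulli* **18** 520–551.

CAVAGNARI, G., SAVARÉ, G. and SODINI, G. E. (2023). Extension of monotone operators and Lipschitz maps invariant for a group of isometries. arXiv:2305.04678.

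CHEN, M., GAO, C. and REN, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932–1960.

CUESTA-ALBERTOS, J. A., MATRÁN, C. and MAYO-ISCAR, A. (2008). Trimming and likelihood: robust location and dispersion estimation in the elliptical model. *Ann. Statist.* **36** 2284–2318.

DIAKONIKOLAS, I., KAMATH, G., KANE, D., LI, J., MOITRA, A. and STEWART, A. (2019). Robust estimators in high dimensions without the computational intractability. *SIAM J. Comput.* **48** 742–864.

EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

GOLDSTEIN, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* **38** 1672–1689.

GRÖTSCHEL, M., LOVÁSZ, L. and SCHRIJVER, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

HE, X. and PORTNOY, S. (1992). Reweighted LS estimators converge at the same rate as the initial estimator. *Ann. Statist.* **20** 2161–2167.

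HE, X. and SIMPSON, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

IVERSON, V., KAMATH, G., MOUZAKIS, A. and SMITH, A. (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.

KITAMURA, Y., OTSU, T. and EVDOKIMOV, K. (2013). Robustness, infinitesimal neighborhoods, and moment restrictions. *Econometrica* **81** 1185–1201.

KOTHARI, P. K., MANURANGSI, P. and VELINGKER, A. (2022). Private robust estimation by stabilizing convex relaxations. In *Proc. 35th Conference on Learning Theory*.

KOTHARI, P. K., STEINHARDT, J. and STEURER, D. (2018). Robust moment estimation and improved clustering via sum of squares. In *Proc. 50th ACM Symposium on Theory of Computing*.

LANG, U. and SCHROEDER, V. (1997). Kirszbraun's theorem and metric spaces of bounded curvature. *Geom. Funct. Anal.* **7** 535–560.

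LOPUHAÄ, H. P. (1999). Asymptotics of reweighted estimators of multivariate location and scatter. *Ann. Statist.* **27** 1638–1665.

MCDIARMID, C. (1998). Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics* 195–248. Springer, Berlin.

OLIVEIRA, R. I., RICO, Z. F. and THOMPSON, P. (2026). The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966.

SALIBIAN-BARRERA, M. and ZAMAR, R. H. (2004). Uniform asymptotics for robust location estimates when the scale is unknown. *Ann. Statist.* **32** 1434–1447.

STURM, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* **338** 357–390.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

WAGER, S. and ATHEY, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* **113** 1228–1242.

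YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
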